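\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cl}{\mathsf{cl}\,}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\Jac}{\mathrm{Jac}\,}

\begin{document}

\title{A Short Proof of Input-to-State Stability of Newton Methods in Nash Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liu and Kolmanovsky that the perturbed Josephy-Newton method is locally input-to-state stable (ISS) at a stable Nash equilibrium (NE). A Newton iterate is an exact NE of the original game with linear terms added to the costs. The definition of stability applies to that game directly, and one mean value estimate then gives both the linear and the quadratic ISS bounds. No stability theory for the linearized variational inequality (VI) is needed. The same estimate yields existence of the iterates when the NE is stable in the VI sense, or when each agent's subproblem is monotone. For generalized NE (GNE) problems, the companion ISS theorem is reduced to the classical estimate for a smooth Newton step.
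\end{abstract}

\section{Introduction}
In a Nash equilibrium (NE) problem \cite{nash}, each agent $i\in\{1,\dots,N\}$ chooses $a_i\in\mathbb{R}^{n_i}$ to solve
\begin{equation}\label{NE}
\min_{a_i}\ J_i(a_i,a_{-i})\quad \text{s.t.}\quad a_i\in\A_i,
\end{equation}
where $a_{-i}$ collects the decisions of the others. If the feasible sets also depend on $a_{-i}$, one has a generalized NE (GNE) problem \cite{GNEP}. The first-order conditions of \eqref{NE} form a variational inequality (VI), which the Josephy-Newton method \cite{josephy} solves by repeated linearization. When such a solver runs inside a feedback loop, as in time-distributed model predictive control \cite{TDO}, its data carry errors that need not decay. The appropriate guarantee is then input-to-state stability (ISS).

Cunis and Kolmanovsky \cite{CK} obtained ISS under strong regularity, by means of an implicit function theorem. The main result of Liu and Kolmanovsky \cite[Theorem 5]{LK} assumes only that the NE is stable. Their argument treats a stable NE as a stable solution of the VI, and transfers stability to the linearized VI by the theory of strong first-order approximations \cite[Proposition 5.2.15]{FP}. It then compares two affine maps and absorbs the unknown error into the left-hand side. A second pass gives the quadratic bound \cite[Corollary 1]{LK}.

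Our proof removes these steps. We compare the Newton model with the original game, using only perturbations that add linear terms to the costs. Such perturbations are admissible games, so the hypothesis applies as it stands. We also measure the old error, the new error, and the square root of the disturbance on a single scale $\sigma$. The new error turns out to be $O(\sigma^2)$, so it cannot be the largest of the three, and this is already the theorem. The complete proof is Appendix~B, which uses none of the other results of this paper.

The idea of reading a Newton iterate as an exact solution of the original problem with a perturbed right-hand side is not ours. It underlies the analysis of semistable solutions by Bonnans \cite{bonnans}, which is the closest earlier argument, and its inexact versions in \cite{IS} and \cite[Section 6]{CDK}. Those works study convergence rates under errors that vanish along the iteration, and they assume that the iterates exist or impose a separate solvability condition. We adapt the idea to persistent disturbances and to stability within the class of convex games. The single scale replaces the usual passage from a superlinear to a quadratic estimate, and the same inequality is reused to produce the iterates.

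For GNE problems, \cite[Theorem 8]{LK} derives ISS of a semismooth Newton method from the theory of Newton approximation schemes \cite[Theorem 7.5.3]{FP}. We prove it directly, using the observation of Kojima and Shindo \cite{KS} that a Newton step for a piecewise smooth map is an ordinary Newton step for one piece.

\textit{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced matrix norm, and $\|\mathbf{v}\|_\infty=\sup_k\|v^k\|$ for a sequence $\mathbf{v}=\{v^k\}$. For a closed convex set $K$, $\Pi_K$ is the projection onto $K$ and $\mathcal{N}_K$ is the normal cone. A solution of $\VI(K,G)$ is a point $x\in K$ with $G(x)+\mathcal{N}_K(x)\ni0$.

\section{Newton Methods for NE Problems}
Write $\A=\prod_i\A_i\subset\mathbb{R}^n$. Let $F=(F_i)_{i=1}^N$, with $F_i=\nabla_{a_i}J_i$, be the pseudogradient, and let $H=\nabla F$ be the game Hessian. The standing assumptions are those of \cite{LK}.

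A1. (Smoothness): Each $J_i$ is $C^2$, with locally Lipschitz second derivatives.

A2. (Player-wise convexity): Each $\A_i$ is compact and convex, and each $J_i(\cdot,a_{-i})$ is convex.

By the optimality condition for convex minimization, the NEs are exactly the solutions of $\VI(\A,F)$. We fix a NE $a^*$ and put
\[
\A_\delta=\{a\in\A:\|a-a^*\|\le\delta\}.
\]

\subsection{Stability of NE}
\begin{defn}\label{def}
The NE $a^*$ is \emph{stable} if there are an open neighborhood $\Omega$ of $a^*$ and constants $c,\epsilon>0$ with the following property. Whenever $\tilde F$ is the pseudogradient of a game on $\A$ satisfying A1 and A2, and $\sup_{\A\cap\cl\Omega}\|F-\tilde F\|<\epsilon$,
\begin{itemize}
\item[(S1)] $\VI(\A,\tilde F)$ has a solution in $\cl\Omega$;
\item[(S2)] every solution $x\in\cl\Omega$ satisfies
\[
\|x-a^*\|\le c\|F(x)-\tilde F(x)\|.
\]
\end{itemize}
It is \emph{VI-stable} if the same holds with $\tilde F$ ranging over all continuous maps $\A\to\mathbb{R}^n$.
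\end{defn}

Stability is \cite[Definition 3]{LK}, except that we require it for only one neighborhood. VI-stability, which implies stability, is the corresponding notion for VIs \cite[Section 5.3]{FP} and is the property used in the proofs of \cite{LK}. Our main theorem assumes only stability.

The critical cone at $a^*$ consists of those $d$ for which every $d_i$ is tangent to $\A_i$ at $a_i^*$ and orthogonal to $F_i(a^*)$. The matrix $H(a^*)$ is \emph{strictly semicopositive} on this cone if $\max_i d_i^T(H(a^*)d)_i>0$ for each nonzero $d$ in it. This is the sufficient condition for stability used in \cite{LK}.

\begin{prop}\label{prop:stab}
Let A1 and A2 hold. If $H(a^*)$ is strictly semicopositive on the critical cone, then $a^*$ is VI-stable.
\end{prop}

Results of this kind are known; see \cite{FPchapter}, \cite[Theorem 3]{LK}, and the degree-theoretic treatment in \cite{DDZ}. We include a direct proof, based on a pointwise form of the uniform P-property \cite[Section 3.5]{FP}, so that the whole path from the Hessian condition to ISS is self-contained. All proofs are collected in the Appendix.

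\subsection{Perturbed Josephy-Newton method}
Given $a^k$ and a disturbance $v^k$, the method takes as $a^{k+1}$ a solution $x$ of
\begin{equation}\label{JN}
F(a^k,v^k)+H(a^k,v^k)(x-a^k)+\mathcal{N}_\A(x)\ni0 .
\end{equation}

A3. (Disturbance): There is $L>0$ such that, for all $a,y\in\A$ near $a^*$ and all small $v$,
\begin{align*}
\|F(a)-F(a,v)\|&\le L\|v\|,\\
\|H(y)-H(a,v)\|&\le L(\|y-a^*\|+\|a-a^*\|+\|v\|).
\end{align*}
This holds in the setting of \cite{LK}, where $F(a,v)$ and $H(a,v)$ are Lipschitz near $(a^*,0)$ and reduce to $F$ and $H$ at $v=0$. For the second bound, apply the triangle inequality through $H(a^*)$.

Put $C=7cL$. Fix any $\delta\in(0,1]$ so small that $\A_\delta\subset\Omega$, that A3 applies to $a,y\in\A_\delta$ and $\|v\|\le\delta^2$, and that
\begin{equation}\label{small}
7L\delta^2<\epsilon,\qquad C\delta\le\tfrac12 .
\end{equation}

\begin{thm}\label{thm:main}
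Let A1--A3 hold and let $a^*$ be a stable NE. If $a^k\in\A_\delta$ and $\|v^k\|\le\delta^2$, then every solution $a^{k+1}\in\A_\delta$ of \eqref{JN} satisfies
\begin{equation}\label{main}
\|a^{k+1}-a^*\|\le C\max\{\|a^k-a^*\|^2,\|v^k\|\}.
\end{equation}
\end{thm}

\begin{cor}\label{cor}
Under the same assumptions, let $a^0\in\A_\delta$ and $\|\mathbf{v}\|_\infty\le\delta^2$. Every sequence generated by \eqref{JN} in $\A_\delta$ satisfies
\begin{align}
\|a^{k+1}-a^*\|&\le C\|a^k-a^*\|^2+C\|v^k\|\label{quad}\\
&\le\tfrac12\|a^k-a^*\|+C\|v^k\|,\label{lin}
\end{align}
as well as the ISS bound
\begin{equation}\label{ISS}
\|a^k-a^*\|\le\max\{2^{-k}\|a^0-a^*\|,\ C\|\mathbf{v}\|_\infty\}.
\end{equation}
\end{cor}

Inequality \eqref{lin} is \cite[Theorem 5]{LK}, with $\delta_a=\delta$, $\delta_v=\delta^2$, $L_a=\frac12$ and $L_v=C$. Inequality \eqref{quad} is \cite[Corollary 1]{LK}.

\begin{remark}
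The convention that \eqref{JN} is solved near $a^*$ is explicit in \cite[Theorem 4]{LK} and implicit in \cite[Theorem 5]{LK}. It cannot be dropped. Take two agents with $\A_i=[0,1]$ and $J_i=a_i(1-2a_{-i}+2a_{-i}^2)$. Since $F_i\ge\frac12$, the origin is the only NE, and it is VI-stable. Yet for $a^k=0$ and no disturbance, the point $(1,1)$ also solves \eqref{JN}.
\end{remark}

\subsection{Existence of the iterates}
Neither Theorem~\ref{thm:main} nor \cite[Theorem 5]{LK} states that \eqref{JN} is solvable. The next result supplements both.

\begin{prop}\label{prop:exist}
Let A1--A3 hold, let $a^*$ be a stable NE, and let $\delta$ be sufficiently small. For $a^k\in\A_\delta$ and $\|v^k\|\le\delta^2$, the inclusion \eqref{JN} has a solution in $\A_\delta$ in each of the following cases:
\begin{itemize}
\item[(a)] $a^*$ is VI-stable;
\item[(b)] the diagonal blocks $H_{ii}(a^k,v^k)$ are positive semidefinite (not necessarily symmetric).
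\end{itemize}
\end{prop}

Case (a) allows arbitrary disturbances under the property used in the proofs of \cite{LK}. By Proposition~\ref{prop:stab}, it covers every strictly semicopositive game Hessian. By A2, case (b) covers the exact method, so together with \eqref{main} it also proves the quadratic convergence result \cite[Theorem 4]{LK}. We make no existence claim when both (a) and (b) fail. Theorem~\ref{thm:main} holds regardless.

\begin{remark}
Knowledge of $a^*$ is not needed to select the iterate: a solution nearest to $a^k$ will do. Indeed, let $a^k\in\A_{\delta/4}$ and $\|v^k\|\le\delta^2/16$, and suppose \eqref{JN} has a solution in $\A_\delta$. By \eqref{small} and \eqref{main}, all solutions in $\A_\delta$ lie in $\A_{\delta/4}$. A nearest solution is therefore within $\delta/2$ of $a^k$. Hence it lies in $\A_\delta$, and so again in $\A_{\delta/4}$.
\end{remark}

\section{Newton Methods for GNE Problems}
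Now let agent $i$ be constrained by $g_i(a_i,a_{-i})\le0$, with multiplier $\lambda_i$. Convexity is no longer assumed.

A4. (Smoothness): All $J_i$ and $g_i$ are $C^2$, with locally Lipschitz second derivatives.

\subsection{Semismooth Newton methods}
Let $z=(a,\lambda)$. Stack the constraints into $\mathbf{g}(a)\in\mathbb{R}^m$ and the gradients $\nabla_{a_i}(J_i+\lambda_i^Tg_i)$ into $\mathbf{L}(z)$. As in \cite{FFP,LK}, the agents' Karush-Kuhn-Tucker conditions are written as
\[
\Phi(z)=\begin{pmatrix}\mathbf{L}(z)\\ \min\{-\mathbf{g}(a),\lambda\}\end{pmatrix}=0,
\]
with the minimum taken componentwise. The limiting Jacobian $\Jac\Phi(z)$ is the set of limits of $\nabla\Phi(y)$ as $y\to z$ through points of differentiability. It is nonempty because $\Phi$ is locally Lipschitz. A zero $z^*$ of $\Phi$ is \emph{quasi-regular} if $\Jac\Phi(z^*)$ contains no singular matrix \cite{FFP}.

\subsection{Perturbed semismooth Newton methods}
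With a disturbance $r^k$ and any $M^k\in\Jac\Phi(z^k)$, the update is
\begin{equation}\label{SN}
\Phi(z^k)+M^k(z^{k+1}-z^k)=r^k .
\end{equation}

\begin{thm}[{\cite[Theorem 8]{LK}}]\label{thm:GNE}
Let A4 hold and let $z^*$ be a quasi-regular zero of $\Phi$. There are positive constants $\delta_z,\delta_r,L_z,L_r$ such that, if $\|z^0-z^*\|<\delta_z$ and $\|\mathbf{r}\|_\infty<\delta_r$, then \eqref{SN} is uniquely solvable at every step and
\begin{equation}\label{GNEbound}
\|z^{k+1}-z^*\|\le L_z\|z^k-z^*\|^2+L_r\|r^k\|.
\end{equation}
\end{thm}

\section{Conclusion}
ISS of the perturbed Josephy-Newton method at a stable NE was derived from the mean value inequality and one application of (S2), to a game with linearly shifted costs. The argument yields the linear and quadratic bounds together, with explicit constants, and its residual estimate also serves to construct the iterates. For GNE problems, ISS was reduced to Taylor's formula for finitely many smooth maps.

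\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{prop:stab}}
We claim that there are $\mu,\rho>0$ such that
\begin{equation}\label{P}
\max_i\,(x_i-a_i^*)^TF_i(x)\ge\mu\|x-a^*\|^2
\end{equation}
on $K=\prod_i\{x_i\in\A_i:\|x_i-a_i^*\|\le\rho\}$. Otherwise there are points $a^*+t_ld^l\in\A$, with $0<t_l\to0$, $\|d^l\|=1$ and $d^l\to d$, at which the left side is less than $t_l^2/l$. Expanding $F$ at $a^*$ and dividing by $t_l^2$ gives, for every $i$,
\[
t_l^{-1}(d_i^l)^TF_i(a^*)+(d_i^l)^T(H(a^*)d^l)_i\le o(1).
\]
The first term is nonnegative because $a^*$ is a NE. Hence $d_i^T(H(a^*)d)_i\le0$. The first term is also bounded, so $d_i^TF_i(a^*)=0$. Thus $d$ is a critical unit vector that violates strict semicopositivity, and the claim follows.

Let $\Omega$ be the product of the open balls of radius $\rho$ about the $a_i^*$, so that $\A\cap\cl\Omega=K$. Let $\tilde F$ be continuous. Since $K$ is a product, any solution $x$ of $\VI(K,\tilde F)$ has $(x_i-a_i^*)^T\tilde F_i(x)\le0$ for every $i$. With \eqref{P}, this gives
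\[
\mu\|x-a^*\|\le\|F(x)-\tilde F(x)\|.
\]
Solutions of $\VI(\A,\tilde F)$ in $K$ solve $\VI(K,\tilde F)$, so (S2) holds with $c=1/\mu$. By Brouwer's theorem, $x\mapsto\Pi_K(x-\tilde F(x))$ has a fixed point $x$, which solves $\VI(K,\tilde F)$. If $\sup_K\|F-\tilde F\|<\epsilon:=\mu\rho$, then $x\in\Omega$. Therefore $\mathcal{N}_K(x)=\mathcal{N}_\A(x)$, and (S1) holds. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}
Let $G(x)=F(a^k,v^k)+H(a^k,v^k)(x-a^k)$ and $R=F-G$. For $x\in\A_\delta$, set
\[
\sigma=\max\{\|x-a^*\|,\ \|a^k-a^*\|,\ \|v^k\|^{1/2}\}\le\delta .
\]
The segment from $a^k$ to $x$ lies in $\A_\sigma$ and has length at most $2\sigma$. By A3, $\|R(a^k)\|\le L\sigma^2$, and $\nabla R=H-H(a^k,v^k)$ has norm at most $3L\sigma$ on the segment. Hence
\begin{equation}\label{res}
\|R(x)\|\le7L\sigma^2\le7L\delta^2<\epsilon .
\end{equation}

Now take $x=a^{k+1}$ and $r=R(x)$. Since $F(x)-r=G(x)$, the point $x$ solves $\VI(\A,F-r)$. The map $F-r$ is the pseudogradient of the game with costs $J_i(a)-r_i^Ta_i$, which satisfies A1 and A2. By (S2), \eqref{res} and \eqref{small},
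\[
\|x-a^*\|\le c\|r\|\le C\sigma^2\le\sigma/2 .
\]
The first entry can therefore be deleted from the maximum defining $\sigma$. Thus $\sigma^2=\max\{\|a^k-a^*\|^2,\|v^k\|\}$, and the bound $\|x-a^*\|\le C\sigma^2$ is \eqref{main}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}
Since $C\|a^k-a^*\|\le C\delta\le\frac12$, \eqref{main} implies \eqref{quad} and \eqref{lin}. It also implies $\|a^{k+1}-a^*\|\le\max\{\frac12\|a^k-a^*\|,C\|\mathbf{v}\|_\infty\}$, from which \eqref{ISS} follows by induction. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:exist}}
Keep $G$ and $R$ from Appendix~B. By \eqref{res}, $\|R\|\le7L\delta^2<\epsilon$ on $\A_\delta$.

(a) Take $\Omega$, $c$ and $\epsilon$ from the definition of VI-stability, and let $\tilde F=F-R\circ\Pi_{\A_\delta}$. By (S1) and (S2), $\VI(\A,\tilde F)$ has a solution $x$ with $\|x-a^*\|\le C\delta^2<\delta$. At this point $\tilde F(x)=G(x)$, so $x$ solves \eqref{JN}.

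(b) The map used in (a) need not come from a convex game. We therefore make each agent's correction independent of its own decision. Put $\theta=8\sqrt N L\delta^2$, and shrink $\delta$ so that $\theta\le\epsilon$ and $c\theta\le\delta/\sqrt N$. Let
\[
K_i=\{x_i\in\A_i:\|x_i-a_i^*\|\le\delta/\sqrt N\},
\]
so that $K=\prod_iK_i\subset\A_\delta$. Fix $\eta>0$ with $\eta\max_{x\in\A}\|x\|<\sqrt NL\delta^2$.

For $y\in K_{-i}$, the map $x_i\mapsto G_i(x_i,y)+\eta x_i$ is strongly monotone. Its VI on $K_i$ thus has exactly one solution $b_i(y)$. The map $b_i$ is continuous, since its graph is closed and $K_i$ is compact. Writing $y=\Pi_{K_{-i}}(x_{-i})$, define
\begin{align*}
w_i(x_{-i})&=R_i(b_i(y),y),\\
\tilde F_i(x)&=F_i(x)+\eta x_i-w_i(x_{-i}).
\end{align*}
Then $\sup_\A\|F-\tilde F\|<\theta$. Approximate each $w_i$ uniformly on $\A_{-i}$ by polynomial maps $p_i$. The costs
\[
J_i(x)+\tfrac\eta2\|x_i\|^2-x_i^Tp_i(x_{-i})
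\]
satisfy A1 and A2. By (S1) and (S2), all sufficiently close approximations have a NE within $c\theta$ of $a^*$. These NEs lie in $K$, and a limit point of them is a solution $x\in K$ of $\VI(\A,\tilde F)$.

The map $\tilde F_i(\cdot,x_{-i})$ is strongly monotone by A2, and $x_i$ solves its VI on $K_i$. So does $b_i=b_i(x_{-i})$, because $\tilde F_i(b_i,x_{-i})=G_i(b_i,x_{-i})+\eta b_i$. Hence $x_i=b_i$ for every $i$, and $\tilde F(x)=G(x)+\eta x$. As $\eta\to0$, any limit point of these $x$ lies in $K$ and solves \eqref{JN}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:GNE}}
For $S\subset\{1,\dots,m\}$, obtain $\Phi_S$ from $\Phi$ by replacing the $j$th scalar minimum with its first argument if $j\in S$, and with its second otherwise. By A4, $\nabla\Phi_S$ is locally Lipschitz. Let $D_S$ be the set of points where $\Phi$ is differentiable and equals $\Phi_S$. Each component of $\Phi_S-\Phi$ is nonnegative everywhere and vanishes on $D_S$, so $\nabla\Phi=\nabla\Phi_S$ on $D_S$. The finitely many sets $D_S$ cover all points of differentiability, whence
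\[
\Jac\Phi(z)=\{\nabla\Phi_S(z):z\in\cl D_S\}.
\]
By continuity, $\Phi=\Phi_S$ on $\cl D_S$.

Choose an open ball $B$ about $z^*$, of radius $\delta_z$, that meets only those $\cl D_S$ which contain $z^*$. For such $S$, we have $\Phi_S(z^*)=0$, and $\nabla\Phi_S(z^*)$ is nonsingular by quasi-regularity. After shrinking $B$, there are $\kappa,\ell>0$ with $\kappa\ell\delta_z\le1$ such that, for all these $S$, the map $\nabla\Phi_S$ is $\ell$-Lipschitz and $\|(\nabla\Phi_S)^{-1}\|\le\kappa$ on $B$.

If $z^k\in B$, then $M^k=\nabla\Phi_S(z^k)$ and $\Phi(z^k)=\Phi_S(z^k)$ for one of these $S$. Thus \eqref{SN} has a unique solution, and
\begin{multline*}
M^k(z^{k+1}-z^*)=r^k+\Phi_S(z^*)-\Phi_S(z^k)\\
-\nabla\Phi_S(z^k)(z^*-z^k).
\end{multline*}
Taylor's formula gives \eqref{GNEbound} with $L_z=\kappa\ell/2$ and $L_r=\kappa$. With $\delta_r=\delta_z/(2\kappa)$, it follows that
\[
\|z^{k+1}-z^*\|\le\tfrac12\|z^k-z^*\|+\kappa\|r^k\|<\delta_z .
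\]
Hence $z^{k+1}\in B$, and induction completes the proof. \hfill$\blacksquare$

\end{document}
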